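# A Sharp Threshold for Approximating Probabilistic Inference in Bayesian Belief Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **Dagum and Chavez showed that probabilistic inference can be approximated in polynomial time when the dependence value of a belief network, a product of one ratio for each node, is polynomially bounded. We replace this product by the *local dependence value* $\Lambda$, which multiplies only the ratios that a single unobserved node can affect. We prove that there is an absolute constant $\Lambda^*$, with $e<\Lambda^*\le e^{2e/3}<6.13$, at which the complexity of inference changes. If $\Lambda\le\Lambda^*$, Gibbs sampling yields a polynomial-time randomized approximation scheme. The dependence value may be exponential, and there is no restriction on the number of parents of a node, the number of observations, or the smallest conditional probability. For every fixed bound above $\Lambda^*$, approximation is NP-hard, even for two-layer networks of bounded degree. The algorithm also tolerates exceptional nodes whose ratios have a polynomial product, so the tractable class contains all polynomial dependence networks.**

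## I. Introduction

PROBABILISTIC INFERENCE in belief networks is NP-hard, whether the answer is to be exact [10] or approximate [13]. A guarantee for a simulation algorithm must therefore rest on some property of the input. Dagum and Chavez [11] proposed a property of the conditional probabilities. They attach to each node a ratio $\lambda_i\ge1$ that measures how far its parents can move its distribution, and they call the product $\mathcal D$ of these ratios the dependence value. Their algorithm $\mathcal D$-BNRAS runs in time proportional to $\mathcal D^4$. Dagum and Luby [14] later gave an algorithm whose cost involves only the ratios of the evidence and query nodes.

Both guarantees multiply ratios across the whole network. If every ratio equals $1.01$, both bounds are exponential once a constant fraction of the nodes contribute, even when those nodes have little to do with one another. We instead multiply only the ratios that one unobserved node can affect, and we call the largest such product the *local dependence value* $\Lambda$. Local conditions are familiar in statistical physics. When they are expressed through $\Lambda$, however, the conditions known to us force $\Lambda$ toward 1 as the interactions involve more nodes [2], [5], [25].

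We determine the complexity of approximation for every fixed bound on $\Lambda$, in terms of a single constant $\Lambda^*$.

1) For $\Lambda\le\Lambda^*$, the algorithm $\Lambda$-BNRAS is a polynomial-time randomized approximation scheme (Theorem 8). The critical value is included. Any set of nodes may be left out of $\Lambda$, at a cost nearly linear in the product of their ratios.
2) For every fixed bound above $\Lambda^*$, it is NP-hard to approximate the probability of the evidence even within an exponential factor (Theorem 13).
3) The constant satisfies $e<\Lambda^*\le e^{2e/3}$ (Theorems 9 and 12).

Thus, unless NP = RP, no polynomial-time algorithm tolerates a larger local dependence value than Gibbs sampling does. The upper bound lies below $e^2$, the threshold for pairwise interactions, so nodes with many parents move the threshold, but only by a bounded amount. We characterize $\Lambda^*$ by a variance inequality. We do not obtain its value in closed form.

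## II. Background

Throughout, $B$ is a belief network with $n$ binary nodes, some of which are observed, and $\xi$ is the evidence. We assume that $\Pr[\xi]>0$, and we consider only instantiations that agree with $\xi$. The inference problem is to compute $\Pr[X=x|\xi]$ for a set $X$ of unobserved nodes.

### A. Local Dependence Value

Let $l_i(x)$ and $u_i(x)$ be the minimum and maximum of $\Pr[X_i=x|\text{parents}]$ over the instantiations of the parents of node $i$. Put
$$\lambda_i=\max_x \frac{u_i(x)}{l_i(x)},$$
where $0/0=1$. For an observed node, $x$ is the observed value.

Dagum and Chavez take their product over the unobserved nodes. We follow [12] in counting observed nodes too. This changes nothing when no observed node has an unobserved parent, and the networks of Theorem 13 show that it is necessary in general.

A *scored set* is a set $C$ of nodes with finite ratios that contains every observed node. The *scope* $A_c$ of $c\in C$ consists of the unobserved nodes $v$ such that either $v=c$, or some directed path from $v$ to $c$ has no interior node in $C$.

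*Definition:* Given a scored set $C$ and a set $C_0\subseteq C$ of *exceptional* nodes, let
$$\mathcal D=\prod_{c\in C}\lambda_c,\qquad R=\prod_{c\in C_0}\lambda_c,\qquad \Lambda=\max_v\prod_{c\in C\setminus C_0:\ v\in A_c}\lambda_c. \tag{1}$$
We call $\Lambda$ the *local dependence value*.

The sets $C$ and $C_0$ are part of the input. Two choices of $C$ are of particular interest, and we describe them for $C_0=\emptyset$.

- If $C$ contains every node, then $\mathcal D$ is the dependence value, and $\Lambda$ is the largest product of ratios over an unobserved node and its children.
- If $C$ contains only the observed nodes, then $\Lambda$ is at most the largest product over the observed descendants of an unobserved node. The tables of the unobserved nodes are then arbitrary and may be deterministic.

For example, suppose that each unobserved node is an ancestor of at most ten findings, each with ratio at most $1.1$. Then $\Lambda<e$ under the second choice, whereas $\mathcal D$ may be exponential in $n$. A node with empty scope has ratio 1, so in all cases $\ln\mathcal D\le n\ln\Lambda+\ln R$.

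### B. Randomized Approximation Schemes

A *randomized approximation scheme* (RAS) for a quantity $\phi$ receives $\epsilon,\delta\in(0,1)$ and returns $\hat\phi$ with
$$\Pr\big[\phi(1+\epsilon)^{-1}\le\hat\phi\le\phi(1+\epsilon)\big]\ge1-\delta. \tag{2}$$
We measure run time in transitions of a Markov chain. Each transition takes a number of arithmetic operations linear in the size of the network.

### C. Earlier Algorithms for Probabilistic Inference

The run time of $\mathcal D$-BNRAS is of order $n^3\mathcal D^4p_0^{-2}\epsilon^{-2}$ times logarithmic terms, where $p_0$ is the smallest transition probability of its Markov chain [11]. The bounded-variance algorithm [14] is a form of likelihood weighting. It is polynomial when the evidence and query nodes have bounded ratios and are at most logarithmic in number.

Results on spin systems give local criteria when all scopes have at most $k$ nodes. Dobrushin's condition, which implies a spectral gap [25], holds if $\ln\Lambda<2/(k-1)$. Barvinok [5] proves a zero-free region for Lipschitz interactions. For equal ratios it corresponds to $\ln\Lambda\le1/(3\sqrt{k-1})$. His method is deterministic and also covers interactions of large range, which ours does not. Anari *et al.* [2] require the discrete Hessian of the log-density to have small norm. For a parity table on $k$ parents, that norm is of order $k\ln\lambda$.

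In the other direction, the antiferromagnetic Ising model of degree $d$ is hard beyond its uniqueness threshold [18], [24]. Representing each edge by an observed node gives hardness for $\Lambda>(d/(d-2))^d$. This bound decreases to $e^2$ and matches Dobrushin's condition for $k=2$.

Our convergence proof uses the localization method of Chen and Eldan [9]. The process that we analyze is a form of the edge-tilting field dynamics of Chen *et al.* [8], and its version for general factors appears in [15]. The idea of propagating a covariance bound backward along a localization is due to Anari, Koehler, and Vuong [3]. We apply it to an inequality for overlapping sets of arbitrary size, which removes the dependence on $k$. The treatment of the critical point, by integrating a truncated bound, follows [7]. The reduction from MAX-CUT follows the general plan of [17], [24], but its gadgets come from the failure of the same inequality.

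## III. The Algorithm $\Lambda$-BNRAS

We first write the posterior distribution as a reweighted product distribution and reduce inference to a bound on a spectral gap. We then define the threshold and bound the gap at and below it.

### A. The Trial Generator

Associate with each unobserved node $v$ a finite-valued variable $\omega_v$, called a *site*, with distribution $q_v$.

1) If $v\in C$, then $X_v=\omega_v$, and $q_v(x)$ is proportional to $l_v(x)$.
2) If $v\notin C$, draw a uniform number in $[0,1]$, and set $X_v=1$ when it is at most $\Pr[X_v=1|\text{parents}]$. The entries of the table of $v$ cut $[0,1]$ into intervals, and $\omega_v$ records the interval that contains the number.

A configuration $\omega$ determines an instantiation $z(\omega)$ of the network. For $c\in C$, the values of $c$ and its parents depend only on $\omega_{A_c}$. Define
$$q=\prod_v q_v,\qquad f_c=\ln\frac{\Pr[X_c|\text{parents}]}{l_c(X_c)}\in[0,\ln\lambda_c],\qquad F=\sum_{c\in C}f_c .$$

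**Lemma 1:** There is an explicit constant $Z_0$ such that, for every instantiation $z$ that agrees with $\xi$,
$$\Pr[z]=Z_0\,\mathbb E_q\big[e^F;\ z(\omega)=z\big].$$

*Proof:* If $l_c(z_c)=0$ for some $c\in C$, both sides vanish. Otherwise, the $q$-probability that $z(\omega)=z$ is the product of the table entries of the unscored nodes and of $q_v(z_v)$ over the unobserved scored nodes. Multiplication by $e^F$ supplies the table entries of the scored nodes, divided by the numbers $l_c(z_c)$. We therefore take $Z_0$ to be the product of $l_c(\xi_c)$ over the observed nodes and of $l_v(0)+l_v(1)$ over the unobserved scored nodes. □

Write $Z(q)=\mathbb E_qe^F$, so that $\Pr[\xi]=Z_0Z(q)$. For a query on nodes $X\subseteq C$, let $q^x$ be $q$ with the sites in $X$ fixed to $x$. Then
$$\Pr[X=x|\xi]=q(\omega_X=x)\,\frac{Z(q^x)}{Z(q)}. \tag{3}$$

The trial generator $\mathcal{MC}$ for a distribution $\mu$ is the Gibbs sampler [22]: choose a site uniformly, and resample it from $\mu$ given the other sites. Once the other sites are fixed, $F$ depends on $\omega_v$ only through $X_v$. A transition for any of the distributions below thus needs two evaluations of the network. The transition operator is an average of orthogonal projections in $L^2(\mu)$, so it is reversible and has nonnegative eigenvalues.

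### B. The Approximation Algorithm

We estimate $Z(q)$ by a telescoping product, as in [20]. Let $m=\max(1,\lceil\ln\mathcal D\rceil)$ and $\mu^{(j)}\propto qe^{jF/m}$. Suppose that $\gamma$ is a lower bound on the spectral gap of $\mathcal{MC}$ for every $\mu^{(j)}$, and also for the corresponding distributions built from $q^x$.

Independently for $j=0,\dots,m-1$, start $\mathcal{MC}$ for $\mu^{(j)}$ at a sample from $q$. Discard $\lceil2m/\gamma\rceil$ transitions, and average $e^{F/m}$ over the next $T=\lceil512m/(\gamma\epsilon^2)\rceil$. Multiply the $m$ averages. $\Lambda$-BNRAS takes the median of $O(\ln(2/\delta))$ such products, treats $q^x$ in the same way, and substitutes the results in (3).

**Lemma 2:** $\Lambda$-BNRAS satisfies (2) and uses $O(m^2\gamma^{-1}\epsilon^{-2}\ln(2/\delta))$ transitions.

*Proof:* Since $q/\mu^{(j)}\le e^m$, the total variation distance from $\mu^{(j)}$ after the discarded transitions is at most $\frac12e^{m/2-2m}\le1/(8m)$. At a cost of $1/8$ in failure probability, we may assume that all $m$ chains are stationary.

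The product then has mean $\prod_j\mathbb E_{\mu^{(j)}}e^{F/m}=Z(q)$. The score $e^{F/m}$ lies in $[1,e]$, so it has mean at least 1 and variance at most 1. Each average therefore has relative variance at most $2/(\gamma T)$. The product has relative variance at most $e^{\epsilon^2/256}-1\le\epsilon^2/128$. By Chebyshev's inequality, its relative error exceeds $\epsilon/4$ with probability at most $1/8$.

The median reduces the total failure probability of $1/4$ to $\delta/2$. Finally, $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$. □

### C. Convergence Bounds for $\mathcal{MC}$

A *model* is a distribution $\mu\propto q\exp(\sum_cf_c)$ on finitely many finite-valued sites. Here $q$ is any product distribution, and each of the finitely many *factors* $f_c$ depends only on a nonempty set $A_c$ of sites. The *load* of the model is
$$\max_v\sum_{c:\,v\in A_c}(\max f_c-\min f_c).$$
Fixing the values of some sites changes only $q$, so it does not increase the load. The nonexceptional factors of a network have load at most $\ln\Lambda$.

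A *packing* is a finite family of nonempty sets $S$ of sites, with repetitions allowed, and weights $w_S\ge0$ such that $\sum_{S\ni v}w_S\le1$ for every $v$. The symbol $g_S$ always denotes a function of $\omega_S$.

*Definition:* Let $K_n(s)$ be the least constant for which
$$\operatorname{Var}_\mu\Big(\sum_Sw_Sg_S\Big)\le K_n(s)\sum_Sw_S\operatorname{Var}_\mu(g_S) \tag{4}$$
holds for all models with at most $n$ sites and load at most $s$, all packings, and all $g_S$. Put
$$K(s)=\sup_nK_n(s),\qquad s^*=\sup\{s:K(s)<\infty\},\qquad \Lambda^*=e^{s^*}.$$

For sets of size one, (4) is spectral independence [4]. The function $K_n(s)$ is nondecreasing in $n$ and $s$. Since $\sum_Sw_S\le n$, the Cauchy–Schwarz inequality gives $1\le K_n(s)\le n$.

**Lemma 3:** We have $K(0)=1$. For a model with at most $n$ sites and load at most $s$, every packing and every function $g$ satisfy
$$\sum_Sw_S\operatorname{Var}(\mathbb E[g|\omega_S])\le K_n(s)\operatorname{Var}(g). \tag{5}$$

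*Proof:* The first claim is the variance drop lemma of [21], and we recall the argument. Under a product distribution, every function has an orthogonal Hoeffding expansion $g=\sum_Tg^T$, indexed by sets of sites, with $\mathbb E[g|\omega_A]=\sum_{T\subseteq A}g^T$. For $G=\sum w_Sg_S$ and $T\ne\emptyset$, we have $G^T=\sum_{S\supseteq T}w_Sg_S^T$, and these weights sum to at most 1. Thus $\mathbb E(G^T)^2\le\sum_Sw_S\mathbb E(g_S^T)^2$. Now sum over $T$.

For (5), take $g_S=\mathbb E[g|\omega_S]$, and call the left side $I$. By (4),
$$I=\operatorname{Cov}\Big(g,\sum w_Sg_S\Big)\le\sqrt{\operatorname{Var}(g)K_n(s)I}.\qquad\square$$

We now describe an experiment that gradually removes the factors of a model. It is used only in the analysis. Let $\mu$ have at most $n$ sites and load at most $s$, where $s>0$. After adding constants to the factors, write $f_c=sb_c$, where $0\le b_c\le a_c$ and the sets $A_c$ with weights $a_c$ form a packing.

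Draw $\omega$ from $\mu$. Given $\omega$, run an independent Poisson clock of rate $b_c(\omega)$ for each $c$. Whenever clock $c$ rings, display $c$ and $\omega_{A_c}$. Let $Y_t$ be the record up to time $t\le s$, and let $\mu_t$ be the distribution of $\omega$ given $Y_t$. For any distribution $\rho$, define
$$I_\rho(g)=\sum_c\mathbb E_\rho\Big[b_c\big(\mathbb E_\rho[g|\omega_{A_c}]-\mathbb E_\rho g\big)^2\Big].$$

**Lemma 4:** The distribution $\mu_t$ is a model with factors $(s-t)b_c$. In particular, $\mu_s$ is a product distribution. For every $g$,
$$\operatorname{Var}(\mathbb E[g|Y_t])=\int_0^t\mathbb E\,I_{\mu_r}(g)\,dr, \tag{6}$$
$$\mathbb E\operatorname{Var}_{\mu_t}(g)\ge\exp\Big(-\int_{s-t}^sK_n(r)\,dr\Big)\operatorname{Var}_\mu(g). \tag{7}$$

*Proof:* The likelihood of a record is zero unless $\omega$ agrees with the displayed values. If it agrees, the likelihood is $\exp(-t\sum_cb_c(\omega))$ times one term $b_c(\omega)$ for each ring. The displayed values determine the latter terms. Hence $\mu_t$ is proportional to $q\exp((s-t)\sum_cb_c)$ with the displayed sites fixed.

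Consider the martingale $M_t=\mathbb E[g|Y_t]$ on an interval $[t,t+h]$, and condition on $Y_t$. If no clock rings, $M$ changes by $O(h)$. Two or more rings have probability $O(h^2)$. A single ring of clock $c$ that displays $y$ has probability $h\,b_c(y)\mu_t(\omega_{A_c}=y)+O(h^2)$, and it changes $M$ by
$$\mathbb E_{\mu_t}[g|\omega_{A_c}=y]-\mathbb E_{\mu_t}g+O(h).$$
The implied constants depend only on the fixed model and on $g$. Thus
$$\mathbb E(M_{t+h}-M_t)^2=h\,\mathbb EI_{\mu_t}(g)+O(h^2).$$
Martingale increments are orthogonal, and (6) follows.

Put $V(t)=\mathbb E\operatorname{Var}_{\mu_t}(g)=\operatorname{Var}_\mu(g)-\operatorname{Var}(M_t)$. By (6), the bound $b_c\le a_c$, and (5), we have $V'(t)\ge-K_n(s-t)V(t)$ almost everywhere. Integration gives (7). □

**Theorem 5:** For $0\le r\le s$,
$$\frac1{K(s)}\ge\frac1{K(r)}-(s-r). \tag{8}$$
Every model with at most $n$ sites and load at most $s$ satisfies
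$$\operatorname{Var}(g)\le\exp\Big(\int_0^sK_n(r)\,dr\Big)\sum_v\mathbb E\operatorname{Var}(g|\omega_{-v}), \tag{9}$$
where $\omega_{-v}$ denotes all sites other than $v$.

*Proof:* Apply (7) with $t=s-r$ to $\sum w_Sg_S$, and then apply (4) to $\mu_t$. Since $\mathbb E\operatorname{Var}_{\mu_t}(g_S)\le\operatorname{Var}_\mu(g_S)$, we obtain
$$K_n(s)\le y(s):=K_n(r)\exp\Big(\int_r^sK_n\Big).$$
The function $y$ is absolutely continuous, and $y'=K_ny\le y^2$ almost everywhere. Therefore $1/K_n(s)\ge1/y(s)\ge1/K_n(r)-(s-r)$. Letting $n\to\infty$ proves (8).

For (9), use (7) with $t=s$. The product distribution $\mu_s$ satisfies the Efron–Stein inequality, which is (9) with constant 1. Finally, $\mathbb E\operatorname{Var}(g|\omega_{-v},Y_s)\le\mathbb E\operatorname{Var}(g|\omega_{-v})$. □

Taking $r=0$ gives $K(s)\le1/(1-s)$ for $s<1$, and so $s^*\ge1$.

### D. Behavior Near the Threshold

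To use (9) up to $s^*$, we must limit the rate at which $K$ diverges. We show that if $K(s)$ is large, a small additional load makes it infinite.

**Theorem 6:** For every $s\ge0$, we have $s^*\le s+\pi/K(s)$. In particular, $s^*\le\pi$, and $K(s)\le\pi/(s^*-s)$ for $s<s^*$.

We need a lemma that converts a large value of $K$ into a gadget with bounded outputs. The same gadget will give the hardness result. We write $\mathrm{KL}$ for relative entropy.

**Lemma 7:** Let $0<\kappa<K(s)$ and $0<\eta<1/2$. There are a model $\mu$ of load at most $s$, a packing of total weight $W$, and functions $\chi_S(\omega_S)\in[-1,1]$ such that $\sigma=W^{-1}\sum_Sw_S\chi_S$ has the following properties.

a) Under $\mu$, the distribution of $\sigma$ is symmetric about 0, and $\operatorname{Var}(\sigma)>2\kappa/(\pi W)$.

b) There are distributions $\rho_+$ and $\rho_-$ with $\pm\mathbb E_{\rho_\pm}\sigma\ge1-2\eta$ and $\mathrm{KL}(\rho_\pm\|\mu)\le2W/(\eta\kappa)$.

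*Proof:* Choose a model $\mu'$ of load at most $s$, a packing $w'$, and centered functions $g_S$ such that
$$\sum_Sw'_S\mathbb Eg_S^2=1,\qquad G=\sum_Sw'_Sg_S,\qquad \kappa':=\mathbb EG^2>\kappa .$$
Replace $\mu'$ by two independent copies of itself, with functions $g_S/\sqrt2$ on one half and $-g_S/\sqrt2$ on the other. The displayed relations persist, and exchanging the halves now negates the functions. Let $W$ be the total weight of the resulting packing.

Let $\mu$ consist of $k$ independent copies $\omega^1,\dots,\omega^k$ of $\mu'$. In each copy $j$, independently choose a set $S_j$ with probability $w'_{S_j}/W$. Give the union $S$ of the chosen sets the weight $w_S=W\prod_j(w'_{S_j}/W)$. These unions form a packing of total weight $W$. Put
$$U_j=g_{S_j}(\omega^j),\qquad\chi_S=\operatorname{sgn}\sum_jU_j,$$
with $\operatorname{sgn}0=0$. Then $\sigma=\mathbb E[\operatorname{sgn}\sum_jU_j\,|\,\omega]$. Exchanging the halves in every copy preserves $\mu$ and negates $\sigma$.

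The pairs $(U_j,G(\omega^j))$ are independent, identically distributed, and centered. Their coordinates have variances $1/W$ and $\kappa'$ and covariance $\kappa'/W$. Let $\bar G=(k\kappa')^{-1/2}\sum_jG(\omega^j)$. Since $\mathbb E\bar G^2=1$, the central limit theorem and uniform integrability give
$$\sqrt{\operatorname{Var}\sigma}\ \ge\ \mathbb E[\sigma\bar G]=\mathbb E\Big[\bar G\operatorname{sgn}\sum_jU_j\Big]\longrightarrow\sqrt{\frac{2\kappa'}{\pi W}}\qquad(k\to\infty).$$
Thus a) holds for large $k$.

For b), put $h=\sqrt{2W/(\eta k)}/\kappa'$, and take $k$ so large that $h|G|\le1$. Let $\rho_\pm$ be the product of $k$ copies of $(1\pm hG)\mu'$. Relative entropy is additive and is at most the chi-square divergence, so
$$\mathrm{KL}(\rho_\pm\|\mu)\le kh^2\kappa'=\frac{2W}{\eta\kappa'}.$$
Under $\rho_\pm$, the $U_j$ are independent, with mean $\pm h\kappa'/W$ and second moment at most $2/W$. By Chebyshev's inequality, $\pm\sum_jU_j\le0$ has probability at most $2W/(kh^2\kappa'^2)=\eta$. □

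Let $\sigma_i$ and $\sigma_j$ be the outputs of two copies of this gadget, with configurations $\omega^{(i)}$ and $\omega^{(j)}$. The interaction
$$J\sigma_i\sigma_j=\sum_{S,S'}\frac{Jw_Sw_{S'}}{W^2}\,\chi_S(\omega^{(i)})\chi_{S'}(\omega^{(j)}) \tag{10}$$
is a sum of factors. It adds at most $2|J|/W$ to the load at each site of either copy, or twice that amount if $i=j$.

*Proof of Theorem 6:* Fix $0<\kappa<K(s)$, and take $N$ independent copies of the gadget. Put
$$M=\sum_i\sigma_i,\qquad J=\frac{\pi W}{4\kappa},\qquad H=\frac{JM^2}{N}.$$
Let $\tilde\mu\propto e^H\mu^{\otimes N}$. By (10), its load is at most $s+4J/W=s+\pi/\kappa$.

Property a) gives $2J\operatorname{Var}(\sigma)>1$. By the central limit theorem and Fatou's lemma, $\mathbb E_{\mu^{\otimes N}}e^H\to\infty$. Moreover,
$$\mathbb E_{\tilde\mu}H-\ln\mathbb E_{\mu^{\otimes N}}e^H=\mathrm{KL}(\tilde\mu\|\mu^{\otimes N})\ge0 .$$
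Since $M$ remains symmetric under $\tilde\mu$, it follows that $\operatorname{Var}_{\tilde\mu}(M)/N\to\infty$.

On the other hand, the packings of the $N$ copies together form a packing. Hence (4) gives $W^2\operatorname{Var}_{\tilde\mu}(M)\le K(s+\pi/\kappa)NW$. We conclude that $K(s+\pi/\kappa)=\infty$, so $s^*\le s+\pi/\kappa$. Let $\kappa$ increase to $K(s)$. □

### E. Analysis of the Run Time

**Theorem 8:** Suppose that $\Lambda\le\Lambda^*$, and let
$$\Gamma=\min\Big\{n,\ \frac1{\ln(\Lambda^*/\Lambda)}\Big\}^{\pi}.$$
With $\gamma=1/(100nR\Gamma)$, the algorithm $\Lambda$-BNRAS is a RAS for $\Pr[\xi]$ and for every inference $\Pr[X=x|\xi]$ with $X\subseteq C$. It uses
$$O\Big(nR\,\Gamma\,\frac{(1+\ln\mathcal D)^2}{\epsilon^2}\ln\frac2\delta\Big) \tag{11}$$
transitions, where $\ln\mathcal D=O(n+\ln R)$.

*Proof:* Put $s=\ln\Lambda$. If $s<s^*$, Theorem 6 gives $\int_0^sK_n\le\pi\ln(s^*/(s^*-s))$. In every case, we may instead use Theorem 6 on $[0,s^*-1/n]$ and the bound $K_n\le n$ on the remaining interval. This gives $\int_0^sK_n\le\pi\ln(ns^*)+1$. Since $e\pi^\pi<100$, the constant in (9) is at most $100\Gamma$.

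Each distribution $\tilde\mu$ used by the algorithm arises from a model $\mu$ of load at most $s$ by adding the exceptional factors. Thus $\max(\tilde\mu/\mu)\cdot\max(\mu/\tilde\mu)\le R$. We apply the comparison argument of Holley and Stroock [19]. The variance is the minimum of $\mathbb E(g-h)^2$ over constants $h$, and $\mathbb E\operatorname{Var}(g|\omega_{-v})$ is the same minimum over functions $h$ of $\omega_{-v}$. Changing the measure on both sides therefore shows that $\tilde\mu$ satisfies (9) with constant $100R\Gamma$.

The Dirichlet form of $\mathcal{MC}$ is the sum in (9) divided by the number of sites. Its spectral gap is consequently at least $\gamma$, and Lemma 2 applies. □

The algorithm does not need to know $\Lambda^*$, because it may use $n^\pi$ in place of $\Gamma$. For a fixed bound below $\Lambda^*$ and $R=1$, the count (11) is $O(n^3\epsilon^{-2}\ln(2/\delta))$. The gap bound also holds for the posterior $\mu^{(m)}$. Queries on unscored nodes can therefore be estimated to absolute error $\epsilon$ by averaging along that chain.

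If every node is exceptional, then $\Lambda=1$ and $R=\mathcal D$. Theorem 8 thus contains the polynomial-time guarantee of [11]. If $C=C_0$ consists of the evidence and query nodes, it contains the randomized polynomial-time guarantee of [14] described in Section II-C. In both cases, we may remove from $C_0$ any set of nodes that keeps $\Lambda\le\Lambda^*$. The ratios of those nodes then drop out of $R$.

## IV. Complexity Results

We first locate the threshold, and we then prove that approximation is NP-hard above it.

### A. A Lower Bound on the Threshold

The bound $s^*\ge1$ used the estimate $\mathbb E\operatorname{Var}_{\mu_t}(g_S)\le\operatorname{Var}_\mu(g_S)$, which ignores what the experiment reveals about the individual terms $g_S$. We show that the experiment cannot learn about their sum at the greatest possible rate without also learning about the terms.

**Theorem 9:** $\Lambda^*>e$.

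The proof rests on two lemmas. The first concerns product distributions, and the second transfers it to models of small load. All implied constants in this subsection are absolute.

**Lemma 10:** There is an absolute constant $\alpha\ge1$ with the following property. Under a product distribution, let $w$ be a packing and let the $g_S$ be centered. Put $G=\sum w_Sg_S$ and $V=\sum w_Sg_S^2$. Then
$$\mathbb E[G^2;\ G^2>\alpha V]\le0.95\,\mathbb EV .$$

*Proof:* Normalize so that $\mathbb EV=1$. We treat small and large values of $V$ separately.

The polynomial $1+y+0.3y^2$ is positive. The function $(y-\ln(1+y+0.3y^2))/y^2$ extends continuously to 0 and vanishes at infinity. Hence there is a constant $\theta>0$ with $e^{y-\theta y^2}\le1+y+0.3y^2$ for all real $y$.

Finner's inequality [16] states that $\mathbb E\prod_Sh_S^{w_S}\le\prod_S(\mathbb Eh_S)^{w_S}$ for a product distribution, a packing, and nonnegative functions $h_S(\omega_S)$. It gives
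$$\mathbb Ee^{\pm2G-4\theta V}\le\prod_S(1+1.2\,\mathbb Eg_S^2)^{w_S}\le e^{1.2}.$$
Also $\cosh y\ge1+y^2/2+y^4/24\ge0.9y^2$. For a sufficiently small absolute constant $\tau>0$, we obtain
$$\mathbb E[G^2;\ V\le\tau]\le\frac{e^{1.2+4\theta\tau}}{3.6}\le0.93. \tag{12}$$

For large $V$ we need a fourth-moment bound. Expose the sites in a fixed order. Let $d_v(g)$ be the resulting martingale differences of a centered function $g$, and put $[g]=\sum_vd_v(g)^2$. Burkholder's inequality [6] states that $\mathbb Eg^4$ and $\mathbb E([g]^2)$ are within absolute constant factors of each other. By independence, $d_v(g_S)=0$ for $v\notin S$, and $[g_S]$ is a function of $\omega_S$. The Cauchy–Schwarz inequality then gives $[G]\le\sum w_S[g_S]$. Applying $K(0)=1$ to this last sum yields
$$\mathbb EG^4=O\Big(\Big(\sum w_S\mathbb Eg_S^2\Big)^2+\sum w_S\mathbb Eg_S^4\Big). \tag{13}$$

Let $\ell$ range over $2^j\sqrt\tau$ for $j\ge1$. Define $G_\ell$ as $G$ with each $g_S$ replaced by the centered version of $g_S\mathbf 1\{|g_S|\le\ell\}$. Then $|G-G_\ell|\le(V+1)/\ell$. On the event that $G^2>\alpha V$ and $\ell^2/4<V\le\ell^2$, we have
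$$|G|>\sqrt\alpha\,\ell/2,\qquad|G-G_\ell|\le\ell(1+1/\tau).$$
If $\sqrt\alpha\ge4(1+1/\tau)$, it follows that $|G|\le2|G_\ell|$, and so $G^2\le64G_\ell^4/(\alpha\ell^2)$. Apply (13) to $G_\ell$ and sum over $\ell$:
$$\mathbb E[G^2;\ G^2>\alpha V,\ V>\tau]\le\frac{O(1)}\alpha\sum_\ell\ell^{-2}\Big(1+\sum_Sw_S\mathbb E[g_S^4;\ |g_S|\le\ell]\Big).$$
Here $\sum_\ell\ell^{-2}=1/(3\tau)$, and $\sum_{\ell\ge y}\ell^{-2}\le4/(3y^2)$ for $y>0$. The right side is therefore $O(1/\alpha)$. Choose $\alpha$ so that it is at most $0.02$, and add (12). □

For the next lemma, consider the experiment of Section III-C with $s\le1/4$. Write $Y=Y_s$ and $\nu=\mu_s$. Let $\|\cdot\|$ be the $L^2$ norm for the joint distribution of $(\omega,Y)$, and put
$$P_A=\mathbb E[\,\cdot\,|\omega_A],\qquad Q_A=\mathbb E[\,\cdot\,|\omega_A,Y].$$
Since $K(r)\le1/(1-r)$, the factor in (7) at $t=s$ is at least $1-s$. Applying (7) with the sites in $A$ fixed shows that every function $h$ of $\omega$ satisfies
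$$\|Q_Ah-P_Ah\|^2\le s\operatorname{Var}(h). \tag{14}$$

**Lemma 11:** If $s\le1/4$, then $|I_\mu(g)-\mathbb EI_\nu(g)|=O(s^{1/4})\operatorname{Var}_\mu(g)$ for every $g$.

*Proof:* Assume that $\mathbb Eg=0$ and $\|g\|=1$. Abbreviate $P_{A_c}$ and $Q_{A_c}$ to $P_c$ and $Q_c$. For a family $h=(h_c)$, put $\|h\|_a^2=\sum_ca_c\|h_c\|^2$. Let $\phi_c=Q_cg-Q_\emptyset g$. Then
$$I_\mu(g)=\sum_c\mathbb E[b_c(P_cg)^2],\qquad\mathbb EI_\nu(g)=\sum_c\mathbb E[b_c\phi_c^2].$$
By (5), the families $(P_cg)$ and $\phi$ both have norm $O(1)$. As $0\le b_c\le a_c$, it suffices to prove that their difference has norm $O(s^{1/4})$.

Put $p=\sqrt s$. Select each $c$ with probability $pa_c$, independently of everything else, and let $A$ be the union of the selected sets $A_c$. Each site belongs to $A$ with probability at most $p$. Define
$$\psi_c=\mathbb E_A[P_{A\cup A_c}g-P_Ag],\qquad\hat\psi_c=\mathbb E_A[Q_{A\cup A_c}g-Q_Ag].$$

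*Step 1: $\psi$ is close to $\hat\psi$.* For any real function $\Delta(A)$, its covariance with the indicator that $c$ is selected equals $pa_c\,\mathbb E_A[\Delta(A\cup A_c)-\Delta(A)]$. These indicators are independent and have variances at most $pa_c$. Bessel's inequality gives
$$\sum_cpa_c\big(\mathbb E_A[\Delta(A\cup A_c)-\Delta(A)]\big)^2\le\mathbb E_A\Delta(A)^2 .$$
Apply this at each $(\omega,Y)$ to $\Delta(A)=Q_Ag-P_Ag$, and take expectations. By (14), $\|\psi-\hat\psi\|_a^2\le s/p=p$.

*Step 2: $\hat\psi$ is close to $\phi$.* Fix $Y$, and take the Hoeffding expansion of $g$ under the product distribution $\nu$. Then $\hat\psi_c-\phi_c=\sum_{T\ne\emptyset}\beta_{T,c}\,g^T$, where
$$\beta_{T,c}=\begin{cases}-\Pr[T\subseteq A],&T\subseteq A_c;\\ \Pr[T\subseteq A\cup A_c,\ T\not\subseteq A],&\text{otherwise.}\end{cases}$$
In both cases the event forces a specified site into $A$, so $|\beta_{T,c}|\le p$.

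The indices $c$ of the first kind have total weight at most 1. For a fixed $A\not\supseteq T$, all sets $A_c$ with $T\subseteq A\cup A_c$ share a site of $T\setminus A$, so they too have total weight at most 1. Thus $\sum_ca_c|\beta_{T,c}|\le2$, and $\sum_ca_c\beta_{T,c}^2\le2p$. By orthogonality, $\|\hat\psi-\phi\|_a^2\le2p$.

*Step 3: $\phi$ is close to $(P_cg)$.* The first two steps give $\|\psi-\phi\|_a=O(s^{1/4})$, and hence $\|\psi\|_a=O(1)$. Note that $\psi_c$ is a function of $\omega$ alone, and that $Q_c\phi_c=\phi_c$. Since $P_c$ is an orthogonal projection, (14) gives
$$\begin{aligned}\|\phi_c-P_c\phi_c\|&\le\|\phi_c-P_c\psi_c\|\\&\le\|Q_c(\phi_c-\psi_c)\|+\|Q_c\psi_c-P_c\psi_c\|\\&\le\|\phi_c-\psi_c\|+\sqrt s\,\|\psi_c\|.\end{aligned}$$
The family $(\phi_c-P_c\phi_c)$ therefore has norm $O(s^{1/4})$.

Finally, $P_cg-P_c\phi_c=P_ch$, where $h=\mathbb E[Q_\emptyset g\,|\,\omega]$. This function is centered, and $\|h\|^2\le s$ by (14). By (5), the family $(P_ch)$ has norm $O(\sqrt s)$. □

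*Proof of Theorem 9:* Let $\mu$ have load at most $s\le1/4$. Let $G=\sum w_Sg_S$, with $\sum w_S\operatorname{Var}_\mu(g_S)=1$. Put
$$L=\operatorname{Var}(\mathbb E[G|Y]),\qquad L'=\sum_Sw_S\operatorname{Var}(\mathbb E[g_S|Y]).$$
Inequality (4) for the product distribution $\nu$, and (14) with $A=\emptyset$, give
$$\operatorname{Var}(G)-L\le1-L',\qquad L\le s\operatorname{Var}(G). \tag{15}$$

Fix $Y$ and $c$. The functions $g_{S,c}=\mathbb E_\nu[g_S|\omega_{A_c}]-\mathbb E_\nu g_S$ are centered under $\nu$ and depend only on $\omega_S$. Lemma 10 and the bound $0\le b_c\le a_c$ yield
$$\mathbb E_\nu\Big[b_c\Big(\sum_Sw_Sg_{S,c}\Big)^2\Big]\le\alpha\sum_Sw_S\mathbb E_\nu[b_cg_{S,c}^2]+0.95\,a_c\sum_Sw_S\mathbb E_\nu g_{S,c}^2 .$$
Sum over $c$, apply (5) under $\nu$ to the last term, and average over $Y$:
$$\mathbb EI_\nu(G)\le\alpha\sum_Sw_S\,\mathbb EI_\nu(g_S)+0.95. \tag{16}$$

Given $Y_t$, the remainder of the record is the experiment for $\mu_t$, with duration $s-t$. We may therefore apply Lemma 11 to each $\mu_t$ in (6). For every $g$, this gives
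$$\big|\operatorname{Var}(\mathbb E[g|Y])-s\,\mathbb EI_\nu(g)\big|=O(s^{5/4})\operatorname{Var}_\mu(g).$$
Since $\operatorname{Var}(G)\le4/3$, inequality (16) becomes $L\le\alpha L'+0.95s+O(\alpha s^{5/4})$.

Fix an absolute constant $s>0$ so small that this implies $L\le\alpha L'+s$. Then (15) gives
$$\operatorname{Var}(G)\le1+(1-1/\alpha)\,s\operatorname{Var}(G)+s/\alpha .$$
The model, the packing, and the functions were arbitrary. Consequently,
$$\frac1{K(s)}\ge1-\frac s{1+s/\alpha}>1-s .$$
By (8), $s^*\ge s+1/K(s)>1$. □

### B. An Upper Bound on the Threshold

The next construction uses factors that penalize having exactly one or two active parents.

**Theorem 12:** $\Lambda^*\le e^{2e/3}$.

*Proof:* Fix $s>2e/3$. Take $N$ binary sites with a common bias $q_v(1)=r$. For each set $A$ of $k$ sites, include the factor
$$f_A=-\frac{sN}{k\binom Nk}\,\mathbf 1\Big\{\sum_{v\in A}\omega_v\in\{1,2\}\Big\}.$$
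The load is $s$. Let $M=\sum_v\omega_v$, and define
$$\varphi_k(p)=kp(1-p)^{k-1}+\binom k2p^2(1-p)^{k-2},$$
$$\Psi(p)=-p\ln p-(1-p)\ln(1-p)-\frac sk\varphi_k(p).$$
For fixed $k$, Stirling's formula gives
$$\ln\Pr[M=j]=N\Psi(j/N)+(\text{an affine function of }j)+o(N), \tag{17}$$
with an error that is uniform in $j$ and $r$.

As $k\to\infty$, the polynomials $\varphi_k(z/k)$ converge to $e^{-z}(z+z^2/2)$, locally uniformly in the complex plane. The second derivative of the limit at $z=1$ is $-3/(2e)$. (This quantity also underlies the sharp constants of Poisson approximation [23].) Hence
$$\frac{\Psi''(1/k)}k\longrightarrow\frac{3s}{2e}-1>0 .$$
Fix $k$ and $\beta>0$ so that $\Psi''>0$ on $[1/k-2\beta,\,1/k+2\beta]$.

By continuity, we can choose $r$ so that $\mathbb EM=N/k$. If $K(s)$ were finite, (4) would give $\operatorname{Var}(M)=O(N)$. Some $j=N/k+O(\sqrt N)$ would then have $\Pr[M=j]\ge1/(2N+2)$. With $d=\lfloor\beta N\rfloor$, strict convexity and (17) would imply
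$$\Pr[M=j-d]\,\Pr[M=j+d]\ge e^{\Omega(N)}\Pr[M=j]^2>1$$
for large $N$. This is impossible, so $K(s)=\infty$. □

### C. Complexity of Probabilistic Inference

A *two-layer network* is one in which every arc goes from a root to a leaf. For such a network with all leaves observed, $\Lambda$ does not depend on the scored set. We take $C_0=\emptyset$.

**Theorem 13:** Fix $\Lambda_1>\Lambda^*$. There is a constant $\zeta>0$ such that it is NP-hard to approximate $\Pr[\xi]$ within a factor $e^{\zeta n}$ for two-layer networks with $\Lambda\le\Lambda_1$. This holds with all degrees bounded and all table entries in a fixed finite set of rationals in $(0,1)$.

Unless NP = RP, no randomized polynomial-time algorithm estimates single-node posterior probabilities to absolute error $\zeta/3$ for all two-layer networks with $\Lambda\le\Lambda_1$.

*Proof:* MAX-CUT is APX-hard on cubic graphs [1], and a cubic graph on $N$ vertices has a cut of size at least $3N/4$. Hence, for some $\eta\in(0,1/2)$, it is NP-hard to estimate the maximum cut to additive error $5\eta N$. For a given cubic graph, put
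$$\mathrm{OPT}=\max_{z\in\{-1,1\}^N}\Big(-\sum_{\text{edges }ij}z_iz_j\Big)=2\,\mathrm{maxcut}-\frac{3N}2 .$$

*The model.* Choose $s>s^*$ and $\beta>0$ with $s+2\beta\le\ln\Lambda_1$. Since $K(s)=\infty$, Lemma 7 applies with $\kappa=12/(\beta\eta^2)$. The resulting gadget is a fixed finite object that does not depend on the graph. Place a copy at each vertex, and put
$$J=\frac{\beta W}6,\qquad H=-J\sum_{\text{edges }ij}\sigma_i\sigma_j,\qquad Z=\mathbb E_{\mu^{\otimes N}}e^H .$$
By (10), the model proportional to $e^H\mu^{\otimes N}$ has load at most $s+\beta$.

Since $H$ is multilinear in the variables $\sigma_i\in[-1,1]$, we have $\ln Z\le J\cdot\mathrm{OPT}$. For a lower bound, let $z$ attain OPT, and let $\rho$ be the product of the distributions $\rho_{z_i}$. On each edge, $\mathbb E_\rho[\sigma_i\sigma_j]$ is within $4\eta$ of $z_iz_j$. Each vertex contributes at most $2W/(\eta\kappa)=\eta J$ to the relative entropy. Jensen's inequality gives $\ln Z\ge\mathbb E_\rho H-\mathrm{KL}(\rho\|\mu^{\otimes N})$. Therefore
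$$\mathrm{OPT}-7\eta N\le\frac{\ln Z}J\le\mathrm{OPT}. \tag{18}$$

*The network.* Every finite distribution is a function of finitely many independent bits with biases in $(0,1)$. Represent each site in this way, and make the bits the roots. For each factor $f$, whether it belongs to a gadget or to the expansion (10) of $H$, create a leaf. Its parents are the bits of the sites on which $f$ depends. The leaf is observed to be 1, and its conditional probability of being 1 is $\frac12e^{f-\max f}$.

This network has bounded degrees and $n=O(N)$ nodes, and $\ln\Lambda\le s+\beta$. Every vertex contributes the same normalizing constant, as does each of the $3N/2$ edges. Hence
$$\ln\Pr[\xi]=c_0N+\ln Z$$
for a constant $c_0$ that is independent of the graph.

The table entries come from a fixed finite list. Replace them by rationals so close that $\ln\Lambda$ increases by at most $\beta$ and $\ln\Pr[\xi]$ changes by at most $\eta JN$. Choose $\zeta\le1/2$ with $\zeta n\le\eta JN$. By (18), an estimate of $\ln\Pr[\xi]$ within $\zeta n$, together with fixed rational approximations of $c_0$ and $J$, determines OPT within $10\eta N$. It thus determines the maximum cut within $5\eta N$. This proves the first claim.

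*Single-node inferences.* Suppose that posteriors can be estimated to absolute error $\zeta/3$. By repetition, we may assume that all calls succeed with high probability. We use the self-reduction of [11]. Observe the roots one at a time, each at a value whose estimated posterior probability is at least $1/2$. Observing a root does not increase $\Lambda$.

Each chosen value has true conditional probability at least $1/3$, so its logarithm is estimated within $\zeta$. The probability of the final complete instantiation can be read from the tables. Dividing it by the product of the estimates approximates $\Pr[\xi]$ within $e^{\zeta n}$. Hence NP $\subseteq$ BPP, which implies NP = RP. □

## V. Conclusion

Inference can be approximated efficiently in networks whose dependence value is exponential, provided that no unobserved node affects too much of that dependence. The permissible amount is a universal constant $\Lambda^*$. Gibbs sampling succeeds up to and including this value, and approximation is NP-hard for every larger bound.

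The numerical value of $\Lambda^*$ remains open. Theorem 9 shows that $e$, where the direct localization argument stops, is not the threshold, but the margin that its proof supplies is very small. Theorem 12 uses a single symmetric construction, and we do not know whether another construction does better. By Theorems 8 and 13, any improved bound on the load at which $K(s)$ becomes infinite gives either a larger explicit tractable class or a stronger hardness result.
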